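\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\Wass}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Cov}{Cov}

\title{Mean-Field Training of Transformers with Unbounded Softmax Heads:\\
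Global Well-Posedness and Finite-Time Blow-Up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy gradient training of a transformer with infinitely many tokens, heads and
layers couples a forward equation for the tokens, an adjoint equation, and a
Fokker--Planck equation for the parameters. Liu and Herty obtained global
well-posedness of this system for compactly confined parameters and a globally
Lipschitz parameter gradient. We remove both hypotheses, neither of which holds
for softmax heads trained with noise.

If query and key are merged into one matrix, the system is globally well posed
for any weight decay, including none. If query, key and value are trained
separately, it is globally well posed once an arbitrarily small cubic penalty is
added. Both results hold at every depth and every positive noise level, and
require only a polynomial moment of the initial law.

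The extra penalty cannot be omitted. With separate matrices and ordinary weight
decay we prove local well-posedness under a mild condition on the tokens, and we
construct solutions that blow up in finite training time. They exist for every
depth, positive noise level and weight decay, and start from smooth densities
with finite entropy and moments of all orders. The free energy stays bounded
while the third moment and the adjoint diverge.
\end{abstract}

\section{Introduction}

In the mean-field description of a transformer, the tokens form a probability
measure $\mu_t$ that moves with the depth $t\in[0,T]$, and the heads form a
probability measure $\rho_s$ on $\R^p$ that moves with the training time $s\ge0$.
Write $\mu_t=(X_t)_\#\mu_0$ and let $P_t$ be the backpropagated gradient. Training
with noise intensity $\beta$ is then governed by
\begin{equation}\label{eq:system}
\left\{
\begin{aligned}
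\partial_tX_t&=\cA_{\rho_s}(X_t), & X_0&=\mathrm{id},\\
-\partial_tP_t&=D\cA_{\rho_s}(X_t)^*P_t, & P_T&=DJ(X_T),\\
\partial_s\rho&=\nabla_\theta\cdot\Big(\rho\,\nabla_\theta
 \Big(\frac{\delta\cL}{\delta\rho}+U\Big)\Big)+\beta\Delta_\theta\rho,
 & \rho|_{s=0}&=\rho_0 .
\end{aligned}
\right.
\end{equation}
Here $\cA_\rho$ is the transformer block averaged over heads, $\cL(\rho)=J(X_T)$
is the loss, and $U$ is a penalty. Section~\ref{sec:model} gives the definitions.

The main theorem of Liu and Herty \cite{LH} asserts global well-posedness for
$U=\frac\lambda2|\theta|^2$ with $\lambda>0$. It assumes that the forward pass sees
only a compact set of parameters, and that the parameter gradient of a head is
globally Lipschitz. Both assumptions can be met by passing the weights through a
bounded smooth map. Both fail for the head $\theta=(Q,K,V)$ itself. Noise gives
$\rho_s$ full support. Moreover, for the two scalar tokens $\pm1$ the head is
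$V\tanh(QKx)$, whose $Q$-derivative at $Q=0$ is the quadratic $VKx$.

This paper treats \eqref{eq:system} without either assumption. The outcome depends
on the degree $\gamma$, as a polynomial in $\theta$, of the Lipschitz bound of a
head with respect to the tokens. The table lists the main cases, with the score
matrix, the value matrix, and the moment $q$ that we ask of $\rho_0$.
\begin{center}
\begin{tabular}{llllcc}
\hline
heads & $\theta$ & score & value & $\gamma$ & $q$\\ \hline
bounded & any & $C^2_b$ in $\theta$ & $C^2_b$ in $\theta$ & 0 & 2\\
merged & $(M,V)$ & $M$ & $V$ & 2 & 4\\
standard & $(Q,K,V)$ & $K^\top Q/\sqrt{d_k}$ & $V$ & 3 & 7\\
with output matrix & $(Q,K,V,O)$ & $K^\top Q/\sqrt{d_k}$ & $OV$ & 4 & 9\\ \hline
\end{tabular}
\end{center}
Each case allows a trainable feed-forward block. We take
\begin{equation}\label{eq:U}
U(\theta)=\frac\lambda2|\theta|^2+\frac\varepsilon\gamma|\theta|^\gamma,
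\qquad \lambda,\varepsilon\ge0,
\end{equation}
where the second term is absent ($\varepsilon=0$) if $\gamma\le2$. We write
$k=\max(2,\gamma)$, $\jp\theta=(1+|\theta|^2)^{1/2}$,
$m_r(\rho)=\int\jp\theta^r d\rho$ and
$\|\rho-\rho'\|_\gamma=\int\jp\theta^\gamma d|\rho-\rho'|$. The space $\Prob_r$
carries the Wasserstein metric $\Wass_r$. Our main result is the following.

\begin{theorem}[Global well-posedness]\label{thm:global}
Let Assumptions~\ref{ass:heads}--\ref{ass:loss} of Section~\ref{sec:ass} hold, and
suppose that $\gamma\le2$ or $\varepsilon>0$. For all $T>0$, $\lambda\ge0$,
$\beta>0$ and $\rho_0\in\Prob_q(\R^p)$, system \eqref{eq:system} has exactly one
solution on $[0,\infty)$, and $\rho\in C([0,\infty);\Prob_q)$. If
$\lambda+\varepsilon>0$, then $\sup_s m_k(\rho_s)<\infty$. Two solutions satisfy
\begin{equation}\label{eq:stability}
\sup_{s\le S}\|\rho_s-\rho_s'\|_\gamma\le C\,\|\rho_0-\rho_0'\|_\gamma ,
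\end{equation}
where $C$ depends on the model, on $S$, and on a bound for
$m_q(\rho_0)+m_q(\rho_0')$.

All assertions except \eqref{eq:stability} also hold for $\beta=0$, provided that
the heads are bounded or $\rho_0$ has compact support.
\end{theorem}

In particular, Gaussian initialization is allowed when $\beta>0$. The next two
theorems concern standard heads with the penalty of \cite{LH}, that is,
$\gamma=3$ and $\varepsilon=0$. They use a mild lower bound on the token mass,
called thickness (Definition~\ref{def:thick}), which every finite token cloud
satisfies.

\begin{theorem}[Standard heads with ordinary weight decay]\label{thm:local}
Let Assumptions~\ref{ass:heads}--\ref{ass:loss} hold with standard heads, and let
$\mu_0$ be thick. Let $\varepsilon=0$, $\lambda\ge0$, $\beta>0$ and
$\rho_0\in\Prob_7$. Then \eqref{eq:system} has a unique maximal solution, defined
on $[0,S^*)$ with $S^*>0$. If $S^*<\infty$, then $m_3(\rho_s)\to\infty$ as
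$s\uparrow S^*$. With the other data fixed, $S^*=\infty$ if $\lambda$ is large
enough, and also if $\lambda>0$ and $T$ is small enough.
\end{theorem}

\begin{theorem}[Finite-time blow-up]\label{thm:blowup}
In Theorem~\ref{thm:local}, take any dimensions $d,d_k\ge1$, no feed-forward block,
and the loss $\int e^{-|x|^2}d\mu_T$. There is a thick token law $\mu_0$ with the
following property. For all $T>0$, $\beta>0$ and $\lambda\ge0$, there is a
$\Wass_2$-convergent sequence of smooth densities $\rho_0^N$ of bounded entropy
such that
\[
\int e^{|\theta|^\alpha}d\rho_0^N<\infty\quad\text{for all }0<\alpha<1,
\qquad S^*(\rho_0^N)<\infty,\qquad S^*(\rho_0^N)\to0 .
\]
Along each of these solutions the second moment and the free energy
\eqref{eq:free} stay bounded, whereas
\[
\lim_{s\uparrow S^*}m_3(\rho_s)=\infty,\qquad
\int_0^{S^*}\!\!\int_0^T\|P_t\|_{L^1(\mu_0)}\,dt\,ds=\infty .
\]
\end{theorem}

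Thus the conclusion of \cite{LH} extends to heads of degree two with the same
penalty. At degree three it fails, and any positive amount of cubic penalty
restores it. The proofs have four parts.
\begin{enumerate}
\item An entropy bound shows that the radial derivative of a softmax head grows
more slowly than its degree suggests (Section~\ref{sec:ass}). This is why
$\varepsilon$ need not be large.
\item The forward--backward system is controlled by the single moment $m_\gamma$
(Section~\ref{sec:fb}).
\item Girsanov's theorem, applied from each starting point, replaces Lipschitz
continuity in $\theta$ (Section~\ref{sec:param}). Energy dissipation then bounds
$m_\gamma$ (Section~\ref{sec:coupled}).
\item When tokens accumulate at an unstable point, the loss gradient drives rare
heads from size about $\ell$ to size $e^{c\ell}$. Here $\ell$ is a logarithmic
expansion rate of the forward flow. The second moment bound then leaves too little
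time for any finite value of $\ell$ (Section~\ref{sec:blowup}).
\end{enumerate}

\subsection{Related work}
The token equation goes back to Sander et al.\ \cite{SABP}; see \cite{GLPR,CACP}
for its well-posedness with prescribed weights. Apart from \cite{LH}, the closest
results on training concern the noiseless flow. Gao et al.\ \cite{Gao} assume an
initial law of bounded support and a parameter gradient of linear growth, as for
merged heads. Barboni, de Hoop, Furuya and Peyr\'e \cite{BHFP} fix $K=I$ and assume
that the initial law of $V$ has compact support. We borrow from them the
formulation of the forward pass as an ODE for a continuous map. Both papers let
the head distribution vary with depth. We follow \cite{LH}, where it does not, so
our theorems do not contain theirs.

The difficulty caused by training $Q$ and $K$ separately is pointed out by Petit,
Poon and Peyr\'e \cite{PPP} and by Gibson and Reisinger \cite{GR}. The latter avoid
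it through AdamW, which keeps the weights in a compact set. Chen, Lin, Liu and
Rigollet \cite{CLLR} derive an Eulerian adjoint and study online gradient descent,
uniformly in the iteration when the ridge penalty is large. Langevin training of
neural ODEs under Lipschitz hypotheses is treated in \cite{HKR,JSS}, and
superquadratic confinement appears in \cite{DD}. Uniqueness for McKean--Vlasov
equations through Girsanov's theorem and total variation is a known method
\cite{MV,La}, and its weighted form is used by Mehri and Stannat \cite{MS}. We know
of no earlier global theory for \eqref{eq:system} with unconstrained $(Q,K,V)$, and
of no earlier example of blow-up for it.

\section{The Model: Tokens, Adjoints and Parameters}\label{sec:model}

\subsection{Token dynamics}
A parameter $\theta\in\R^p$ determines matrices $M,V\in\R^{d\times d}$ and a
feed-forward map $F_\theta(x)=W_2\sigma(W_1x+b_1)+b_2$. For a compactly supported
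$\mu$, set
\[
k_\mu(z,y)=\frac{e^{z\cdot y}}{\int e^{z\cdot y'}d\mu(y')},\qquad
g_\mu(z)=\int y\,k_\mu(z,y)\,d\mu(y),\qquad
A(x,\mu,\theta)=Vg_\mu(Mx)+F_\theta(x).
\]
Let $E$ be the support of $\mu_0$, and let $\cX=C(E;\R^d)$ with the supremum norm.
For $X\in\cX$ define
\[
\cA_\theta(X)(x)=A(X(x),X_\#\mu_0,\theta),\qquad
\cA_\rho(X)=\int\cA_\theta(X)\,d\rho(\theta).
\]
The first line of \eqref{eq:system} is the characteristic form of
\begin{equation}\label{eq:continuity}
\partial_t\mu_t+\nabla_x\cdot\Big(\mu_t\int A(x,\mu_t,\theta)\,d\rho(\theta)\Big)=0 .
\end{equation}

\subsection{Adjoint dynamics}
The symbol $D$ denotes differentiation in $X$. With $\mu=X_\#\mu_0$,
\begin{equation}\label{eq:DA}
D\cA_\theta(X)h(x)=\nabla_xA(X(x),\mu,\theta)h(x)
+V\int\kappa_\mu(MX(x),X(y))\,h(y)\,d\mu_0(y),
\end{equation}
where $\kappa_\mu(z,y)=k_\mu(z,y)\big(I+(y-g_\mu(z))z^\top\big)$. Transposes refer
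to the pairing $(P,h)=\int P\cdot h\,d\mu_0$ of $L^1=L^1(\mu_0;\R^d)$ with $\cX$.
By \eqref{eq:DA}, $D\cA_\theta(X)^*$ maps $L^1$ to itself. Since
$\|P\|_1=\sup_{\|h\|\le1}(P,h)$, norm bounds for $D\cA$ and its differences pass to
the transposes.

In terms of the scalar adjoint $p$ of \cite{LH},
$P_t(x)=\nabla_xp(t,X_t(x))$. Only these values enter the gradient of the loss, so
we take $P$ as the unknown.

\subsection{Training dynamics}
For a pair of paths $Z=(X,P)$, put
\[
\Psi_Z(\theta)=\int_0^T(P_t,\cA_\theta(X_t))\,dt,\qquad
\|Z\|=\sup_{t\le T}\big(\|X_t\|+\|P_t\|_1\big).
\]
Let $Z[\rho]$ be the solution of the first two lines of \eqref{eq:system} for a
fixed $\rho$. Section~\ref{sec:fb} constructs it and shows that
$\delta\cL/\delta\rho=\Psi_{Z[\rho]}$. The free energy is
\begin{equation}\label{eq:free}
\cF(\rho)=\cL(\rho)+\int U\,d\rho+\beta\Ent(\rho),\qquad
\Ent(\rho)=\int\rho\log\rho ,
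\end{equation}
with the last term omitted if $\beta=0$.

\begin{definition}
A \emph{solution} of \eqref{eq:system} on an interval $I$ is a curve
$\rho\in C(I;\Prob_k)$, together with the pairs $Z[\rho_s]$, such that the third
line holds in the sense of distributions.
\end{definition}

For standard heads this asks for three moments, which is what the integrability of
\eqref{eq:DA} requires in general.

\section{Assumptions and A Priori Estimates}\label{sec:ass}

\begin{assumption}[Heads]\label{ass:heads}
The activation $\sigma$ is $C^2$ with $\sigma',\sigma''$ bounded, and one of the
following holds.
\begin{itemize}
\item[(B)] The weights $M,V,W_1,W_2,b_1,b_2$ belong to $C_b^2(\R^p)$. We set
$\gamma=\nu=0$.
\item[(H)] The maps $M$ and $V$ are homogeneous polynomials in $\theta$, of degrees
$a_1\ge1$ and $a_2\ge1$, and $W_1,W_2,b_1,b_2$ are affine in $\theta$. We set
$\gamma=a_1+a_2$ and $\nu=2a_1+a_2-1$.
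\end{itemize}
In both cases $q=\max(2,\gamma+\nu)$. Note that $\nu\ge\gamma$, so $q\ge2\gamma$.
\end{assumption}

\begin{assumption}[Data and loss]\label{ass:loss}
The support $E$ of $\mu_0$ is compact. The loss $J:\cX\to\R$ is bounded below and
Fr\'echet differentiable, and $DJ:\cX\to L^1$ is Lipschitz on bounded sets.
\end{assumption}

This covers $J(X)=\mathsf{l}\big(\int\phi\,d(X_\#\mu_0)\big)$ whenever
$\mathsf l$ and $\phi$ have locally Lipschitz derivatives and $\mathsf l$ is bounded
below. The mean-pooled risk of \cite{LH} has this form. We ask for more smoothness
of $\sigma$ and of a general $J$ than is stated there, because the Lipschitz
dependence of $P$ on $X$ uses it.

For $r>0$ let $\mathfrak m(r)=\inf_{y\in E}\mu_0(B(y,r))$. This is positive, as
one sees by covering $E$ with finitely many balls of radius $r/2$ centered in $E$.

\begin{definition}\label{def:thick}
The law $\mu_0$ is \emph{thick} if $\mathfrak m(r)\ge e^{-C/r}$ for some $C$ and
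all $r\le1$.
\end{definition}

Finite clouds are thick, as are densities bounded below on a bounded Lipschitz
domain. Theorem~\ref{thm:global} does not use this condition. Until the end of
Section~\ref{sec:coupled}, we work under the hypotheses of either
Theorem~\ref{thm:global} or Theorem~\ref{thm:local}.

\begin{lemma}[Growth of a head]\label{lem:growth}
The map $(\theta,X)\mapsto\cA_\theta(X)$ is $C^2$, and
$\|\cA_\theta(X)\|\le C\jp\theta^\gamma(1+\|X\|)$. For $\|X\|\le R$,
\begin{gather*}
\|D\cA_\theta\|\le C_R\jp\theta^\gamma,\qquad
\|D^2\cA_\theta\|\le C_R\jp\theta^{\gamma+\nu},\\
\|\nabla_\theta\cA_\theta\|\le C_R\jp\theta^{(\gamma-1)_+},\qquad
\|D\nabla_\theta\cA_\theta\|\le C_R\jp\theta^{\nu},\\
|\cA_\theta(X)(x)-\cA_\theta(X)(x')|\le C_R\jp\theta^\gamma|X(x)-X(x')| .
\end{gather*}
On the same ball, $\nabla^2_\theta\cA_\theta$ is bounded for bounded $\theta$, and
for all $\theta$ in case (B).
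\end{lemma}

\begin{proof}
Let $\E_u$ denote expectation under the probability measure proportional to
$e^u\mu_0$. The attention term is $V\E_u[X]$, with $u(y)=MX(x)\cdot X(y)$. The first
two derivatives of $\E_u[f]$ in $u$ are a covariance and a third joint cumulant.
They are bounded by a constant times the product of the supremum norms of their
arguments, uniformly in $u$. Hence, for $i+j\le2$, a derivative of $\E_u[X]$ of
order $i$ in $X$ and order $j$ in $M$ is at most $C_R(1+|M|)^i$. Likewise
$\nabla g_\mu$ is a covariance matrix, of norm at most $R^2$. The chain rule gives
the stated bounds for the attention term.

For the feed-forward term in case (H), the four displayed derivatives grow with
degrees at most $2,3,1,2$. These are admissible because $\nu\ge\gamma\ge2$. In
case (B) they are bounded.
\end{proof}

Lemma~\ref{lem:growth} bounds $\theta\cdot\nabla_\theta\cA_\theta$ only by
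$C_R\jp\theta^\gamma$. A small penalty could not absorb this. The saturation of the
softmax gives a better bound.

\begin{lemma}[Radial derivative]\label{lem:radial}
If $\|X\|+\Lip X\le R$, then for every $\delta>0$
\[
\|\theta\cdot\nabla_\theta\cA_\theta(X)\|\le
C_{R,\delta}\jp\theta^2+\delta\varepsilon|\theta|^\gamma .
\]
\end{lemma}

\begin{proof}
If $\gamma\le2$, this follows from Lemma~\ref{lem:growth}. The feed-forward term
always contributes at most $C_R\jp\theta^2$. For the attention term in case (H),
Euler's identity gives
\[
\theta\cdot\nabla_\theta\big(V\E_u[X]\big)=a_2V\E_u[X]+a_1V\Cov_u(X,u).
\]
Let $w=\max_Eu-u\ge0$. Then $|\Cov_u(X,u)|\le2R\,\E_u[w]$. The relative entropy of
the tilted measure with respect to $\mu_0$ equals
$-\E_u[w]-\log\int e^{-w}d\mu_0$, and it is nonnegative. On the ball of radius $r$
around a maximizer of $u$ we have $w\le R^2|M|r$. Therefore
\[
\E_u[w]\le-\log\int e^{-w}d\mu_0\le R^2|M|r+\log\frac1{\mathfrak m(r)} .
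\]
If $\varepsilon>0$, the resulting bound is
$C_Rr|\theta|^\gamma+C_{R,r}|\theta|^{a_2}$. Choose $r$ small and use $a_2<\gamma$.
For standard heads and thick $\mu_0$, choose $r=1/\jp\theta$. Then
$\E_u[w]\le C_R\jp\theta$, and the bound is $C_R\jp\theta^2$.
\end{proof}

\section{Well-Posedness of the Forward--Backward System}\label{sec:fb}

Let $\cZ_R$ be the set of $(X,P)\in C([0,T];\cX\times L^1)$ with
$\|X_t\|+\Lip X_t+\|P_t\|_1\le R$ for all $t$. It is closed. We compare parameter
laws through
\begin{equation}\label{eq:dR}
d_R(\rho,\rho')=\sup_{\|X\|\le R}\Big(\|\cA_\rho(X)-\cA_{\rho'}(X)\|
+\|D\cA_\rho(X)-D\cA_{\rho'}(X)\|\Big)\le C_R\|\rho-\rho'\|_\gamma .
\end{equation}

\begin{proposition}[Existence, uniqueness and stability]\label{prop:fb}
For $\rho\in\Prob_k$ the pair $Z[\rho]$ exists, is unique, and depends continuously
on $\rho\in\Prob_k$. If $m_\gamma(\rho)\le B$, then $Z[\rho]\in\cZ_R$ with
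$R=R(B,T)$ nondecreasing in $B$ and $T$. If also $m_\gamma(\rho')\le B$ and
$m_q(\rho')\le B'$, then
\begin{equation}\label{eq:fbstab}
\|Z[\rho]-Z[\rho']\|\le C_{B,B'}\,d_R(\rho,\rho').
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:growth}, $\cA_\rho$ is $C^1$, Lipschitz on bounded sets, and of
linear growth, with constants controlled by $B$. This gives a unique bounded $X$.
The last inequality of that lemma and Gr\"onwall's inequality bound $\Lip X_t$. The
equation for $P$ is a linear ODE in $L^1$ with bounded coefficients.

To prove \eqref{eq:fbstab}, write
\[
\partial_t(X-X')=\cA_{\rho'}(X)-\cA_{\rho'}(X')+(\cA_\rho-\cA_{\rho'})(X).
\]
This gives $\|X_t-X_t'\|\le Cd_R$. The coefficients of the two adjoint equations
then differ by at most $d_R+C_RB'\|X_t-X_t'\|$, and their terminal values differ by
at most $C\|X_T-X_T'\|$. A second use of Gr\"onwall's inequality proves
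\eqref{eq:fbstab}.

Now let $\rho'\to\rho$ in $\Prob_k$. Then $\jp\theta^\gamma$ is uniformly
integrable, so integrals of continuous Banach-valued functions of that growth
converge. Hence $(\cA_\rho-\cA_{\rho'})(X_t)\to0$, and so $X_t'\to X_t$, uniformly
in $t$. Next, $D\cA_\theta(X_t')\to D\cA_\theta(X_t)$ locally uniformly in $\theta$.
The same integrability gives $D\cA_{\rho'}(X'_t)\to D\cA_\rho(X_t)$ uniformly in
$t$, and therefore $P'\to P$.
\end{proof}

The curve $(X_t)_\#\mu_0$ is the only weak solution of \eqref{eq:continuity} with
uniformly bounded supports. Indeed, any such solution has a Lipschitz velocity
field and is transported by its flow. The restriction of that flow to $E$ solves
the equation for $X$.

\begin{proposition}[Gradient representation]\label{prop:grad}
Let $\rho,\rho'\in\Prob_k$ have $m_\gamma\le B$. With $(X,P)=Z[\rho]$, set
$e(\rho,\rho')=\sup_t\|(\cA_{\rho'}-\cA_\rho)(X_t)\|$. Then
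$|\cL(\rho')-\cL(\rho)|\le C_B\,e(\rho,\rho')$ and, as $\rho'\to\rho$ in $\Prob_k$,
\[
\cL(\rho')-\cL(\rho)=\int\Psi_{Z[\rho]}\,d(\rho'-\rho)+o\big(e(\rho,\rho')\big).
\]
\end{proposition}

\begin{proof}
Put $X^u=X+u(X'-X)$, and let $\tilde P$ solve
\[
-\partial_t\tilde P_t=\Big(\int_0^1D\cA_{\rho'}(X_t^u)\,du\Big)^*\tilde P_t,\qquad
\tilde P_T=\int_0^1DJ(X^u_T)\,du .
\]
Differentiating $(\tilde P_t,X_t'-X_t)$ yields the identity
\[
\cL(\rho')-\cL(\rho)=\int_0^T\big(\tilde P_t,(\cA_{\rho'}-\cA_\rho)(X_t)\big)\,dt .
\]
As in the previous proof, $\|\tilde P_t\|_1\le C_B$, and $\tilde P\to P$ when
$\rho'\to\rho$.
\end{proof}

\section{Well-Posedness of the Parameter Dynamics for a Prescribed State}
\label{sec:param}

Fix a path $Z\in C([0,S];\cZ_R)$, and consider
\begin{equation}\label{eq:sde}
d\Theta_s=b_s(\Theta_s)\,ds+\sqrt{2\beta}\,dW_s,\qquad
b_s=-\nabla\Psi_{Z_s}-\nabla U .
\end{equation}
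We write $\E_\theta$ for the expectation when $\Theta_0=\theta$. We write
$\rho^Z_s$ for the law of $\Theta_s$ when $\Theta_0\sim\rho_0\in\Prob_q$.

\begin{lemma}[Moments and uniqueness]\label{lem:sde}
Equation \eqref{eq:sde} has a unique solution on $[0,S]$. For every $r\ge0$,
\begin{equation}\label{eq:moments}
\E_\theta\jp{\Theta_s}^r\le e^{C_{R,r}s}\jp\theta^r,\qquad
\E_\theta\sup_{s\le S}\jp{\Theta_s}^r\le C_{R,r,S}\jp\theta^r .
\end{equation}
The curve $\rho^Z$ lies in $C([0,S];\Prob_q)$. It is the only solution in
$C([0,S];\Prob_k)$ of $\partial_s\rho+\nabla\cdot(b\rho)=\beta\Delta\rho$ with
initial value $\rho_0$.
\end{lemma}

\begin{proof}
The drift is continuous, and locally Lipschitz in $\theta$ uniformly in $s$.
Lemma~\ref{lem:radial} with $\delta=1/(TR)$ gives
\begin{equation}\label{eq:onesided}
\theta\cdot b_s(\theta)\le C_R\jp\theta^2 .
\end{equation}
By It\^o's formula there is no explosion, and $e^{-C_{R,r}s}\jp{\Theta_s}^r$ is a
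supermartingale. This is the first bound. The maximal inequality for the exponent
$2r$ gives $\mathbb P(\sup_s\jp{\Theta_s}^r>y)\le C\jp\theta^{2r}y^{-2}$, which
integrates to the second. Continuity in $\Prob_q$ follows by dominated convergence.

For uniqueness we use the superposition principle \cite[Theorem~2.5]{Tr}. It states
that a narrowly continuous probability solution with
$\int\!\!\int|b|\,d\rho_s\,ds<\infty$ is the family of marginals of a solution to
the martingale problem. It applies because $|b|\le C\jp\theta^{k}$. Pathwise
uniqueness for \eqref{eq:sde} implies uniqueness in law, so these marginals are
$\rho^Z_s$.
\end{proof}

\begin{lemma}[Dependence on the state]\label{lem:sens}
Let $Z,Z'\in C([0,S];\cZ_R)$ and $\beta>0$. Then
\begin{equation}\label{eq:sens}
\|\rho_s^Z-\rho_s^{Z'}\|_\gamma\le\frac{C_{R,S}\,m_q(\rho_0)}{\sqrt\beta}
\Big(\int_0^s\|Z_u-Z_u'\|^2du\Big)^{1/2}.
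\end{equation}
If $\beta=0$, and the heads are bounded or $\rho_0$ has compact support, then
$d_R(\rho_s^Z,\rho_s^{Z'})\le C\int_0^s\|Z_u-Z_u'\|\,du$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:growth}, $|b_u-b_u'|\le C\jp\theta^\nu\|Z_u-Z_u'\|$. Let $\pi_s$
and $\pi'_s$ be the laws of the two diffusions started at the same point $\theta$.
Girsanov's theorem and \eqref{eq:moments} give
\begin{equation}\label{eq:girsanov}
\KL(\pi_s|\pi_s')\le\frac1{4\beta}\int_0^s\E_\theta|b_u-b_u'|^2(\Theta_u)\,du
\le\frac C\beta\jp\theta^{2\nu}\int_0^s\|Z_u-Z_u'\|^2du .
\end{equation}
No Novikov condition is needed. Apply the theorem to the processes stopped on
leaving a ball, and let the radius grow. Neither process explodes, and $\KL$ is
lower semicontinuous.

The Cauchy--Schwarz inequality and the bound
$\int(\sqrt{d\pi}-\sqrt{d\pi'})^2\le\KL(\pi|\pi')$ yield
\[
\|\pi_s-\pi_s'\|_\gamma^2\le
2\big(m_{2\gamma}(\pi_s)+m_{2\gamma}(\pi_s')\big)\KL(\pi_s|\pi_s')
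\le\frac C\beta\jp\theta^{2\gamma+2\nu}\int_0^s\|Z_u-Z_u'\|^2du .
\]
Take square roots and then integrate against $\rho_0$. This proves
\eqref{eq:sens}.

Let $\beta=0$. If $\rho_0$ has compact support, \eqref{eq:onesided} keeps all
trajectories in one ball. On that ball $b$, $\cA_\theta$ and $D\cA_\theta$ are
Lipschitz in $\theta$. For bounded heads they are Lipschitz everywhere. In both
cases $|\Theta_s-\Theta_s'|\le C\int_0^s\|Z_u-Z'_u\|\,du$ by Gr\"onwall's
inequality, and the claim follows.
\end{proof}

\section{Well-Posedness of the Coupled System}\label{sec:coupled}

\subsection{Maximal solutions}

\begin{proposition}\label{prop:local}
System \eqref{eq:system} has a unique maximal solution, and it belongs to
$C([0,S^*);\Prob_q)$. If $m_\gamma(\rho_0)\le B$, there is $S_0=S_0(B)>0$ with
$S^*\ge S_0$ and $m_\gamma(\rho_s)\le2B$ on $[0,S_0]$. If $S^*<\infty$, then
$m_\gamma(\rho_s)\to\infty$ as $s\uparrow S^*$.
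\end{proposition}

\begin{proof}
Take $R=R(2B,T)$, and choose $S_0$ with $e^{C_{R,\gamma}S_0}\le2$. By
Lemma~\ref{lem:sde} and Proposition~\ref{prop:fb}, the map
$(\mathcal TZ)_s=Z[\rho_s^Z]$ sends the complete space $C([0,S_0];\cZ_R)$ into
itself. Moreover $m_q(\rho_s^Z)$ is bounded uniformly in $Z$. Hence \eqref{eq:dR},
\eqref{eq:fbstab} and Lemma~\ref{lem:sens} give
\begin{equation}\label{eq:volterra}
\|(\mathcal TZ)_s-(\mathcal TZ')_s\|^2\le C\int_0^s\|Z_u-Z_u'\|^2du .
\end{equation}
Some iterate of $\mathcal T$ is therefore a contraction, with no further
restriction on $S_0$. The fixed point yields a solution.

Conversely, let $\rho$ be any solution on a compact interval $[0,S]$. The path
$Z_s=Z[\rho_s]$ is continuous with values in some $\cZ_R$, and $\rho=\rho^Z$ by
Lemma~\ref{lem:sde}. Two such paths are fixed points satisfying
\eqref{eq:volterra}, so they coincide. Finally, if $m_\gamma$ were bounded along a
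sequence $s_n\uparrow S^*<\infty$, restarting at $s_n$ would extend the solution
beyond $S^*$.
\end{proof}

\subsection{Energy dissipation}

\begin{lemma}[Dissipation identity]\label{lem:energy}
If $\beta>0$, then $\Ent(\rho_s)<\infty$ for $0<s<S^*$. Set
$w_s=b_s-\beta\nabla\log\rho_s$ and
$\cD(s_0,s)=\int_{s_0}^s\|w_u\|_{L^2(\rho_u)}^2du$. Whenever
$\cF(\rho_{s_0})<\infty$ and $s_0\le s<S^*$,
\begin{equation}\label{eq:energy}
\cF(\rho_s)+\cD(s_0,s)=\cF(\rho_{s_0}),\qquad
\Wass_2^2(\rho_s,\rho_{s_0})\le(s-s_0)\,\cD(s_0,s).
\end{equation}
\end{lemma}

\begin{proof}
On compact time intervals $|b|^2\le C\jp\theta^q$, so $b\in L^2(\rho_s\,ds)$. Let
$\beta>0$, and apply the first inequality of \eqref{eq:girsanov} with $b'=0$. Then
$\pi_s'$ is Gaussian, with density at most $(4\pi\beta s)^{-p/2}$. By convexity of
the entropy,
\begin{equation}\label{eq:entropy}
\Ent(\rho_s)\le C\,m_q(\rho_0)-\tfrac p2\log(4\pi\beta s).
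\end{equation}

We use two standard facts. First, a solution of a Fokker--Planck equation with
bounded second moments, finite initial entropy and drift in $L^2(\rho_s\,ds)$ has
time-integrable Fisher information \cite[Theorem~7.4.1]{BKRS}. Thus
$\partial_s\rho+\nabla\cdot(w\rho)=0$ with $w\in L^2(\rho_s\,ds)$, which gives the
bound on $\Wass_2$. Second, along such a curve the entropy is absolutely continuous,
with derivative $\int\nabla\log\rho_s\cdot w_s\,d\rho_s$
\cite[Sections~10.1.2 and~10.4]{AGS}. For $\beta=0$ we have $w=b$, and neither fact
is needed.

A cutoff argument allows us to test the continuity equation with $U$ and with
$\theta\mapsto\cA_\theta(X)(x)$, since their gradients are
$O(\jp\theta^{q/2})$. The first choice gives
$\frac d{ds}\int U\,d\rho_s=\int\nabla U\cdot w_s\,d\rho_s$. The second gives
\[
e(\rho_s,\rho_{s+h})\le C\int_s^{s+h}\|w_u\|_{L^2(\rho_u)}du .
\]
By Proposition~\ref{prop:grad}, $\cL(\rho_s)$ is absolutely continuous. Writing
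$\Psi_s=\Psi_{Z[\rho_s]}$, we have for almost every $s$
\[
\frac d{ds}\cL(\rho_s)=\lim_{h\downarrow0}\frac1h\int_s^{s+h}\!\!
\int\nabla\Psi_s\cdot w_u\,d\rho_u\,du=\int\nabla\Psi_s\cdot w_s\,d\rho_s .
\]
The last step uses $\|\nabla\Psi_u-\nabla\Psi_s\|_{L^2(\rho_u)}\to0$ as $u\to s$.
This follows from locally uniform convergence and the uniform integrability of
$\jp\theta^q$. Adding the three derivatives proves \eqref{eq:energy}.
\end{proof}

The loss is bounded below, and comparison with a Gaussian gives
$\Ent(\rho)\ge-C-\frac p2\log m_2(\rho)$. Thus \eqref{eq:energy} implies
\begin{equation}\label{eq:apriori}
\begin{aligned}
\int U\,d\rho_s+\cD(s_0,s)&\le\cF(\rho_{s_0})+C+C\log m_2(\rho_s),\\
m_2(\rho_s)&\le2m_2(\rho_{s_0})+2(s-s_0)\cD(s_0,s).
\end{aligned}
\end{equation}
Consequently $m_2(\rho_s)$, $\int U\,d\rho_s$ and $\cD(s_0,s)$ are bounded in terms
of upper bounds for $s$, $\cF(\rho_{s_0})$ and $m_2(\rho_{s_0})$.

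\subsection{Global solutions}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Take $s_0=S_0/2$. By \eqref{eq:moments} and \eqref{eq:entropy}, both
$\cF(\rho_{s_0})$ and $m_2(\rho_{s_0})$ are bounded in terms of $m_q(\rho_0)$. If
$\gamma\le2$, then $m_\gamma\le m_2$. If $\varepsilon>0$, then
$m_\gamma\le C(1+\int U\,d\rho)$. In both cases \eqref{eq:apriori} bounds
$m_\gamma(\rho_s)$ on bounded intervals, so $S^*=\infty$. If
$\lambda+\varepsilon>0$, then $m_2\le m_k\le C(1+\int U\,d\rho)$. The first line of
\eqref{eq:apriori} then bounds $m_k$ uniformly in time.

For two solutions, these bounds place both states in one set $\cZ_R$ on $[0,S]$.
Change the initial law first, using \eqref{eq:moments}. Then change the state,
using \eqref{eq:sens} and \eqref{eq:fbstab}. We obtain
\[
\|\rho_s-\rho_s'\|_\gamma^2\le C\|\rho_0-\rho_0'\|_\gamma^2
+C\int_0^s\|\rho_u-\rho_u'\|_\gamma^2\,du ,
\]
and \eqref{eq:stability} follows.
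\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
In view of Proposition~\ref{prop:local}, only the last assertion remains. Let
$\lambda>0$ and
\[
B=\max\Big\{m_3(\rho_0),\ \big(2+2\beta(p+1)/\lambda\big)^{3/2}\Big\},
\qquad R=R(2B,T).
\]
While $m_3(\rho_s)\le2B$, Lemma~\ref{lem:radial} gives
$|\theta\cdot\nabla\Psi_s|\le TRC_R\jp\theta^2$. The inequality
$TRC_R\le\lambda/2$ holds for large $\lambda$, and also for small $T$. When it
holds, It\^o's formula yields
\[
\frac d{ds}m_3\le-\frac{3\lambda}2m_3+3\big(\lambda+\beta(p+1)\big)m_3^{1/3}.
\]
The right side is nonpositive for $m_3\ge B$. Hence $m_3\le B$ throughout, and
$S^*=\infty$.
\end{proof}

\section{Finite-Time Blow-Up under Ordinary Weight Decay}\label{sec:blowup}

We first take $d=d_k=1$, so that $\theta=(Q,K,V)\in\R^3$ and $M=QK$. The loss is
$J(X)=\int e^{-X^2}d\mu_0$. With $\Lambda(x)=\log(1/|x|)$, the token law is
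\[
\mu_0=\tfrac14(\delta_{-1}+\delta_1)+n(x)\,dx,\qquad
n(x)=\frac{\mathbf 1\{|x|<e^{-e}\}}{4|x|\,\Lambda(x)\log^2\Lambda(x)} .
\]
The density $n$ has mass $1/2$ and is bounded below on its interval. So $\mu_0$ is
a thick probability measure.

\subsection{Structure of the gradient}
For $\rho\in\Prob_3$, write $k_t,g_t,\kappa_t$ for the kernels associated with
$\mu_t$, and set
\[
v_t(x)=\int Vg_t(Mx)\,d\rho,\qquad
\bar v(x)=\int|V|\min(|Mx|,1)\,d\rho,\qquad a=\int|V|\,d\rho .
\]
On $(0,\infty)$ the function $\bar v$ is nondecreasing, and $\bar v(x)/x$ is
nonincreasing. Call $\rho$ \emph{outward} if
\[
Ta\le\eta_0,\qquad \bar v(1)>0,\qquad \int(VM)_-\,d\rho\le\eta_0\bar v(1).
\]
Here $\eta_0\le1/20$ is a small absolute constant, fixed in the next proof. In this
subsection and the next, $c,c_0,c_1,C$ are positive absolute constants.

\begin{lemma}\label{lem:structure}
Let $\rho$ be outward. Then $c_0\bar v\le v_t\le2\bar v$ on $(0,2]$, with
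$c_0\le1$. Moreover $\Psi_{Z[\rho]}(\theta)=-VG(QK)$, where $G$ is odd and
nondecreasing, and
\begin{equation}\label{eq:Gprime}
G'(M)\ge c\int_0^T\!\!\int_{x>0}\mathbf 1\{|M|X_t(x)\le1\}\;\omega(x)\,
\frac{x\,n(x)}{\bar v(x)}\,dx\,dt,\qquad \omega=X_T\,\bar v(X_T).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Kernel bounds.} By symmetry and uniqueness, $X_t$, $P_t$ and $g_t$ are odd.
Since $\|\partial_tX_t\|\le a\|X_t\|$, every token moves by less than $1/10$. Thus
$\mu_t$ has atoms of mass $1/4$ at points $\pm y_t$ with $y_t\in[0.9,1.1]$, and its
remaining mass lies in $[-1/4,1/4]$. The derivative $g_t'$ is a variance. It
satisfies $0\le g_t'\le2$, and the two atoms give $g_t'\ge c$ on $[-1,1]$. Hence
\begin{equation}\label{eq:g}
c\min(z,1)\le g_t(z)\le2\min(z,1)\qquad(z\ge0).
\end{equation}
For $z\ge0$ we also have $k_t(z,y)\le4e^{-z(y_t-y)}$. The tilted measure therefore
gives mass at most $4e^{-z/2}$ to the complement of $\{y_t\}$, and
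\begin{equation}\label{eq:saturation}
|y_t-g_t(z)|+g_t'(z)\le Ce^{-z/2}.
\end{equation}

Let $\kappa^o_t(z,y)=\frac12\big(\kappa_t(z,y)-\kappa_t(z,-y)\big)$. Since
$\kappa_t(-z,-y)=\kappa_t(z,y)$, this is the odd part of $\kappa_t$ in either
variable. We claim that
\begin{equation}\label{eq:kappa}
|\kappa_t^o(z,y)|\le C|y|\min(|z|,1)\qquad\text{for $y$ in the support of }\mu_t .
\end{equation}
Note that $\partial_y\kappa_t=zk_t\,(2+z(y-g_t))$. For $0\le z\le1$ this is $O(z)$
on $|y|\le1.1$, which gives the claim. For $z\ge1$, both $\kappa_t$ and
$\partial_y\kappa_t$ are bounded on $-y_t\le y\le1/4$, where $k_t\le4e^{-z/2}$.
Finally, $\kappa_t(z,y_t)$ is bounded by \eqref{eq:saturation}. This proves
\eqref{eq:kappa}.

\emph{The velocity.} By \eqref{eq:g}, for $x>0$,
\[
c\,\bar v(x)-(c+2)\,x\int(VM)_-\,d\rho\le v_t(x)\le2\bar v(x).
\]
On $(0,2]$ we have $\bar v(x)\ge x\bar v(1)/2$, so the first assertion holds for
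small $\eta_0$. In particular, positive tokens move to the right. Since $v_t$ is
odd, $\partial_tg_t(z)=\int\kappa_t^o(z,y)v_t(y)\,d\mu_t(y)$. Then
\eqref{eq:kappa} gives $|\partial_tv_t|\le Ca\,\bar v$.

\emph{The adjoint.} By \eqref{eq:DA} and the oddness of $P_t$,
\[
-\partial_tP_t=v_t'(X_t)P_t+\Sigma_t,\qquad
\Sigma_t(y)=\iint V\kappa_t^o(MX_t(x),X_t(y))\,P_t(x)\,d\rho\,d\mu_0(x).
\]
We may choose $P_t(x)$ absolutely continuous in $t$ for almost every $x$. The large
coefficient $v_t'$ cancels in the equation for the even function
$\varphi_t=-P_t\,v_t(X_t)$:
\[
\partial_t\varphi_t=\Sigma_t\,v_t(X_t)-P_t\,(\partial_tv_t)(X_t).
\]
By \eqref{eq:kappa}, $|\Sigma_t|\le C|X_t|\,\|\varphi_t\|_1$. For $x>0$ we have
$X_t\bar v(X_t)\le\omega\le2a$, and therefore
\[
|\partial_t\varphi_t|\le C\omega\|\varphi_t\|_1+Ca|\varphi_t|,\qquad
c\,\omega\le\varphi_T=2X_Te^{-X_T^2}v_T(X_T)\le C\omega .
\]
Integration in $x$ and Gr\"onwall's inequality give $\|\varphi_t\|_1\le Ca$.
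Inserting this bound, we get $|\varphi_t-\varphi_T|\le CaT\omega$. For small
$\eta_0$ it follows that $\varphi_t\ge\varphi_T/2$. That is,
$-P_t\ge c\,\omega/\bar v(X_t)$ for $\mu_0$-almost every $x>0$.

Consequently $\Psi=-VG(M)$ with
$G(M)=2\int_0^T\!\int_{x>0}|P_t|\,g_t(MX_t)\,d\mu_0\,dt$. This function is odd and
nondecreasing. To obtain \eqref{eq:Gprime}, differentiate and use $g_t'\ge c$ on
$[-1,1]$ together with $X_t/\bar v(X_t)\ge x/\bar v(x)$.
\end{proof}

\subsection{A slope bound on an exponentially long range}

\begin{lemma}\label{lem:slope}
Let $N$ be large, depending on $T$. Suppose that $\rho$ is outward and
\begin{equation}\label{eq:steep}
\bar v(x)\ge\tfrac1{128}\sqrt N\,x\qquad\text{for }0<x\le N^{-2}.
\end{equation}
Then there is an integer $j$ with $2^j\ge N^{1/3}$ such that
\begin{equation}\label{eq:slope}
G'(M)\ge c_1N^{-4}\,2^{-j}j^{-6}\qquad\text{for }|M|\le\exp(2^j).
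\end{equation}
\end{lemma}

\begin{proof}
Define the travel time $u(x)=\int_x^{N^{-2}}dy/\bar v(y)$. Because
$\rho\in\Prob_3$, we have $\bar v(y)\le m_3(\rho)\,y$. So $u$ maps $(0,N^{-2}]$ onto
$[0,\infty)$. Put $\ell(\tau)=\Lambda(u^{-1}(\tau))$. This function is finite and
increasing, and \eqref{eq:steep} gives $\ell(\tau)\ge\sqrt N\tau/128$.

We look for a window on which $\ell$ at most doubles, by the argument of Borel's
growth lemma (see \cite[Chapter~2]{Ha}). Let $\tau_0=c_0T/2$ and
$\tau_{i+1}=\tau_i+1/\log^2\ell(\tau_i)$. If $\ell$ has more than doubled at each of
the first $i$ steps, then for large $N$
\[
\tau_{i+1}-\tau_0\le\sum_{i'\ge0}\big(\log\ell(\tau_0)+i'\log2\big)^{-2}\le\tau_0 .
\]
Since $\ell(2\tau_0)<\infty$, the doubling must stop. We obtain $\tau\ge\tau_0$
such that, with $\ell_*=\ell(\tau)$ and $h=1/\log^2\ell_*$,
\[
\tau+h\le c_0T,\qquad\ell(\tau+h)\le2\ell_* .
\]

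By Lemma~\ref{lem:structure}, $\frac d{dt}u(X_t)\in[-2,-c_0]$. Consider a token $x$
with $\tau+h/2\le u(x)\le\tau+h$. It satisfies $X_T(x)\ge N^{-2}$, so
$\omega(x)\ge N^{-4}$ by \eqref{eq:steep}. It also satisfies
$X_t(x)\le e^{-\ell_*}$ for $t\le h/4$. Restrict \eqref{eq:Gprime} to these tokens
and depths, and use $u$ as the variable of integration. For $|M|\le e^{\ell_*}$,
\[
G'(M)\ge c\,hN^{-4}\int_{\tau+h/2}^{\tau+h}\frac{du}{\ell(u)\log^2\ell(u)}
\ge\frac{c\,N^{-4}}{\ell_*\log^6\ell_*} .
\]
Choose $j$ with $2^j\le\ell_*<2^{j+1}$. Then
$2^j\ge\sqrt N\tau_0/256\ge N^{1/3}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:blowup}}

\noindent\textbf{Step 1: Initial data.}
Let $\eta=\min(1,\eta_0/(4T))$, and let $\chi$ be a smooth probability density
supported in $[4,5]^2\times[\eta,2\eta]$. Fix a smooth probability density supported
in $[0,1]^3$, and let $\chi_r$ be its translate to $[r,r+1]^3$. Define
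\[
\rho_0^N=\alpha_N\chi+N^{-5/2}\chi_N+\sum_{j:\,2^j\ge N^{1/3}}\exp(-2^{j-1})\,\chi_{r_j},
\qquad r_j=N^5\,2^jj^8,
\]
where $\alpha_N$ makes the total mass one. This density is smooth, and it
integrates $e^{|\theta|^\alpha}$ for every $0<\alpha<1$. In the sum,
$r_j\le2^{16j}j^8$. Hence the second moment of the last two terms tends to zero, and
$\rho_0^N\to\chi$ in $\Wass_2$. The entropies are bounded above by convexity, and
below by the second moments. For large $N$ we have $\alpha_N\ge1/2$ and
$\int|V|\,d\rho_0^N\le3\eta$.

By \eqref{eq:apriori}, there is a constant $B$ independent of $N$ such that
\begin{equation}\label{eq:B}
m_2(\rho_s)+\cD(0,s)\le B\qquad\text{for }s\le1,\ s<S^* .
\end{equation}
Realize $\rho_s$ as the law of the solution $\Theta_s$ of \eqref{eq:sde}. Put
\[
\xi_s=\sqrt{2\beta}\int_0^se^{\lambda u}dW_u,\qquad
\Omega=\Big\{\sup_{s\le S}|\xi_s|\le\eta/2\Big\}.
\]
The event $\Omega$ is independent of $\Theta_0$. Fix any $S\in(0,1]$ so small that
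\[
e^{\lambda S}\le2,\qquad\mathbb P(\Omega)\ge\tfrac12,\qquad\sqrt{SB}\le\eta,\qquad
3B\sqrt{\beta S}\le\eta_0\eta/32 .
\]
We show that $S^*\le S$ for all large $N$. Since $S$ can be arbitrarily small, this
gives $S^*(\rho_0^N)\to0$.

\medskip
\noindent\textbf{Step 2: The solution stays outward on $[0,S]\cap[0,S^*)$.}
By \eqref{eq:energy} and \eqref{eq:B}, $\int|V|\,d\rho_s\le4\eta$ on this interval.
Hence $Ta\le\eta_0$ there. The other two conditions hold strictly at $s=0$. Suppose
that $\rho_s$ is outward for $s<s_1$. On $[0,s_1)$ the drift is
$H_s(\theta)-\lambda\theta$, where
\[
H_s=\big(VKG_s'(M),\ VQG_s'(M),\ G_s(M)\big)
\]
and $G_s$ is odd and nondecreasing. We draw two consequences.

\emph{Positive heads persist.} The process $Y_s=e^{\lambda s}\Theta_s-\xi_s$
satisfies $\dot Y_s=e^{\lambda s}H_s(\Theta_s)$. All coordinates of $Y_0=\Theta_0$
are at least $\eta$, and all coordinates of $H_s$ are nonnegative on the positive
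octant. On $\Omega$, therefore, $\Theta$ cannot reach the boundary of that octant.
Each coordinate $Y^i$ is nondecreasing, and
\begin{equation}\label{eq:Y}
\tfrac14\Theta^i_0\le\tfrac14Y_s^i\le\Theta_s^i\le2Y_s^i .
\end{equation}
The heads drawn from $\chi$ then give $\bar v_s(1)\ge\eta/16$. Those drawn from
$\chi_N$ give
\[
\bar v_s(x)\ge\tfrac12N^{-5/2}\cdot\tfrac N4\cdot\min(N^2x/16,\,1),
\]
which implies \eqref{eq:steep}.

\emph{Heads of the wrong sign stay negligible.} Let $\delta=\sqrt{\beta S}$. Let $f$
be the even $C^2$ function with $f(0)=f'(0)=0$ whose second derivative on
$[0,\infty)$ is the tent of height $2/\delta$ over $[0,\delta]$. Then $f''(0)=0$ and
$|x|-\delta\le f(x)\le|x|$. The function
\[
\Phi(\theta)=\mathbf 1\{QKV<0\}\,f(Q)f(K)f(V)
\]
is $C^2$, with $\Delta\Phi\le2|\theta|^2/\delta$ and
$(QKV)_-\le\Phi+\delta|\theta|^2$. Where $QKV<0$, each coordinate satisfies
$\theta^iH_s^i\le0$, while $\partial_i\Phi$ has the sign of $\theta^i$. Hence
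$(H_s-\lambda\theta)\cdot\nabla\Phi\le0$. Since $\Phi(\Theta_0)=0$, It\^o's formula
and \eqref{eq:B} give
\[
\int(QKV)_-\,d\rho_s\le\Big(\frac{2\beta S}\delta+\delta\Big)B
\le\frac{\eta_0\eta}{32}\le\frac{\eta_0}2\,\bar v_s(1).
\]
The curve $\rho$ is continuous in $\Prob_3$. These bounds therefore hold at $s_1$,
and $\rho_s$ remains outward slightly longer. So $\rho_s$ is outward, and
\eqref{eq:steep} and \eqref{eq:Y} hold, on all of $[0,S]\cap[0,S^*)$.

\medskip
\noindent\textbf{Step 3: One group of heads runs away.}
Suppose that $S^*>S$. Let $I_j$ be the closed set of $s\in[0,S]$ for which $G_s$
satisfies \eqref{eq:slope}. By Lemma~\ref{lem:slope}, the sets $I_j$ with
$2^j\ge N^{1/3}$ cover $[0,S]$. For large $N$, the sum of $j^{-2}$ over these
indices is less than $S$. So one of them has Lebesgue measure $|I_j|\ge j^{-2}$. Fix
this $j$, and put $\zeta_s=c_1N^{-4}2^{-j}j^{-6}\,\mathbf 1_{I_j}(s)$. Then
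\[
\int_0^S\zeta_s\,ds\ge\frac{c_1N}{r_j}.
\]
Consider the event that $\Omega$ occurs and $\Theta_0\in[r_j,r_j+1]^3$. Its
probability is at least $\frac12\exp(-2^{j-1})$. We claim that on this event
$Y_S^1Y_S^2>\frac14\exp(2^j)$.

If not, monotonicity and \eqref{eq:Y} give $0<M_s\le\exp(2^j)$ on $[0,S]$. Hence
$G_s'(M_s)\ge\zeta_s$ and $G_s(M_s)\ge\zeta_sM_s$. The Lipschitz function
$y=\min_iY^i$ then satisfies $\dot y\ge\zeta_sy^2/16$ almost everywhere, and
\[
\frac1{r_j}\ge\frac1{y(0)}-\frac1{y(S)}\ge\frac1{16}\int_0^S\zeta_s\,ds
\ge\frac{c_1N}{16\,r_j}.
\]
This is false for $N>16/c_1$, which proves the claim.

On the same event, $|\Theta_S|^2\ge2Q_SK_S\ge\exp(2^j)/32$. Therefore
\[
m_2(\rho_S)\ge\tfrac1{64}\exp(2^{j-1})\ge\tfrac1{64}\exp\big(N^{1/3}/2\big).
\]
For large $N$ this contradicts \eqref{eq:B}. Thus $S^*\le S$.

\medskip
\noindent\textbf{Step 4: Behavior at $S^*$.}
The second moment is bounded by \eqref{eq:B}, and the free energy is then bounded by
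\eqref{eq:energy}. Theorem~\ref{thm:local} gives $m_3(\rho_s)\to\infty$. Let
$\Pi_s=\int_0^T\|P_t\|_1dt$. By \eqref{eq:saturation}, the function
$g_t(z)+2zg_t'(z)$ is bounded, so $|\theta\cdot\nabla\Psi_s|\le C|V|\Pi_s$. It\^o's
formula gives $\frac d{ds}m_3\le C(\beta+\Pi_s)B$. Hence
$\int_0^{S^*}\Pi_s\,ds=\infty$.

\medskip
\noindent\textbf{Step 5: Other dimensions.}
Let $d=1$ and $Q,K\in\R^{d_k}$, so that $M=Q\cdot K/\sqrt{d_k}$.
Lemmas~\ref{lem:structure} and~\ref{lem:slope} involve only the law of $(M,V)$ and
are unchanged. Use the same initial data, with cubes in $2d_k+1$ coordinates. The
arguments in the positive octant change only by factors depending on $d_k$.

For the heads of the wrong sign, evaluate $\Phi$ at $(\tilde Q,\tilde K,V)$, where
\[
\tilde Q=\tfrac12\big(|Q+K|+|Q-K|\big),\qquad
\tilde K=\tfrac12\big(|Q+K|-|Q-K|\big).
\]
Then $\tilde Q\tilde K=Q\cdot K$ and $\tilde Q^2+\tilde K^2=|Q|^2+|K|^2$. Along
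$H_s$, the pair $(\tilde Q,\tilde K)$ has velocity
$d_k^{-1/2}VG_s'(M)\,(\tilde K,\tilde Q)$. So the drift inequality for $\Phi$
persists. As a function of the two radii $|Q\pm K|$, $\Phi$ is $C^2$ and even in
each. It is therefore $C^2$ in $\theta$, with
$\Delta\Phi\le Cd_k(|\theta|^2/\delta+|\theta|)$. Step~2 goes through after
decreasing $S$.

For $d>1$, place $\mu_0$ on the axis $\R e_1$. Give $(Qe_1,Ke_1,V_{11})$ the law of
the solution just constructed. Let all other entries be independent solutions of
$d\vartheta=-\lambda\vartheta\,ds+\sqrt{2\beta}\,dW$ with standard Gaussian initial
values. Suppose that $X$ takes values in $\R e_1$. Then the components of
$\cA_\theta(X)$ orthogonal to $e_1$ are linear in these centered entries. So is
$e_1\cdot D\cA_\theta(X)h$ when $h\perp e_1$. Both average to zero. Thus $X$ and $P$
are the one-dimensional paths, and $\Psi$ depends only on $(Qe_1,Ke_1,V_{11})$. The
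product law solves \eqref{eq:system}, and its third moment diverges at $S^*$. By
uniqueness it is the maximal solution. \qed

\section{Discussion, Open Problems and Conclusion}

\paragraph{What decides global existence.}
The Lipschitz bound of the forward pass is a moment of order $\gamma$. With
ordinary weight decay, the free energy controls a moment of order two. The two
orders agree for merged heads. Factoring $M=K^\top Q/\sqrt{d_k}$ with $d_k=d$
leaves the class of networks unchanged but raises $\gamma$ to three, and
Theorem~\ref{thm:blowup} shows that training can exploit the difference. The same
theorem shows that the thresholds for $\lambda$ and $T$ in Theorem~\ref{thm:local}
must depend on the initial law.

\paragraph{Light tails.}
Our singular solutions start from laws whose tails are slightly heavier than
exponential. For standard heads with Gaussian initialization and $\varepsilon=0$,
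we obtain global existence only for large $\lambda$ or small $T$. The general case
is open. So is the possibility of blow-up with finitely many tokens.

\paragraph{Exponents.}
For standard heads a quadratic penalty is insufficient and a cubic one suffices. We
have not settled the intermediate powers, which quickly deplete the large heads
used in Step~3. We also do not claim that the moment $q$ is the smallest possible.

\paragraph{Conclusion.}
Global well-posedness of the coupled training system requires neither compact
parameters nor a globally Lipschitz gradient. It holds whenever the heads have
degree at most two or the penalty matches their degree. For standard softmax
attention with ordinary weight decay, it can fail in finite time.

\end{document}
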